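# Entropic optimal transport is maximum likelihood only if the weights are free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigollet and Weed showed that projecting data onto a class of distributions in entropic optimal transport gives the maximum-likelihood estimator for Gaussian deconvolution, provided the class is closed under domination. We prove the converse, in every dimension, for closed translation-invariant classes with locally bounded supports. For finite-dimensional classes of this kind, we also show that the projection can be asymptotically efficient only on finite mixtures. On the line, it is efficient only if it equals the maximum-likelihood estimator for every sample.

## 1. Introduction

Entropic optimal transport is a standard loss for fitting distributions to data [Cut13, GPC18]. Rigollet and Weed [RW18] found a statistical reason to use it. When the observations carry Gaussian noise, minimizing this loss is the same as maximizing the likelihood, as long as the model allows its members to be reweighted freely. They also showed, with a two-element model and one observation, that some condition is needed.

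Later work has studied both sides of this condition. The identity for mixtures with free weights is revisited in [VL25]. For fixed weights, the population transport loss is still minimized at the truth and has more curvature there than the negative log-likelihood [MNVN20, Men26]. A sample-based analysis of the associated algorithm is given in [GM26]. These results do not determine which models satisfy the identity, or whether it is recovered to first order in large samples.

In this note, we show that the condition of [RW18] is necessary for models with a location parameter and locally bounded supports. No smoothness, convexity or finite parametrization is assumed. For finite-dimensional models on the line, the condition is necessary even for asymptotic efficiency.

The closest precedent we know is Gauss's characterization of the normal law [Tei61]. Over the translates of one distribution, the projection matches the sample mean, and the maximum-likelihood estimator always does so only in the Gaussian case. That argument says nothing about models that are stable under exponential tilting, where both estimators match the sample mean. Our proof finds a further obstruction in the complex zeros of the density of the observations.

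## 2. Entropic projection

We observe $Y_i=X_i+Z_i$ for $i=1,\dots,n$, where the $X_i$ have an unknown law in a class $\mathcal P$, the $Z_i$ have law $\mathcal N(0,\sigma^2I_d)$, and all variables are independent. By scaling we take $\sigma=1$. Let $\nu_n$ be the empirical measure of the observations and $\varphi$ the standard Gaussian density.

Lower-case letters denote convolved densities, so that $p=\varphi\star P$ and $p'=\varphi\star P'$. We identify densities with measures and write $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. For a probability measure $\nu$ with exponential moments of all orders, put
$$
L(P,\nu)=-\int\log p\,d\nu,\qquad
W(P,\nu)=\min_{\gamma}\Big\{-\int\log\varphi(y-x)\,d\gamma+D(\gamma\,\|\,P\otimes\nu)\Big\},
$$
where $\gamma$ ranges over couplings of $P$ and $\nu$, and $D$ is the Kullback–Leibler divergence. Up to an additive constant, $W$ is the entropic transport distance of [RW18].

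A *projection* of $\nu$ is a minimizer of $W(\cdot,\nu)$ over $\mathcal P$. A *maximum-likelihood estimator* (MLE) is a minimizer of $L(\cdot,\nu_n)$ over $\mathcal P$.

**Definition 1** ([RW18]). The class $\mathcal P$ is *closed under domination* if it contains every probability measure that is absolutely continuous with respect to one of its members.

It is shown in [RW18] that $L(\cdot,\nu_n)\le W(\cdot,\nu_n)$. For a class closed under domination whose members have finite second moments, the two functions have the same minimizers.

We now introduce the objects used to compare them. For compactly supported $P$, let $\langle\cdot,\cdot\rangle_P$ be the inner product of $L^2(P)$, and define
$$
\Pi_Pf=\frac{\varphi\star(fP)}{p},\qquad A_Pf=\varphi\star\Pi_Pf,\qquad B_Pf=\sum_{j\ge0}A_P^j\Big(f-\int f\,dP\Big).
$$
Thus $\Pi_P$ is the posterior expectation, and $B_P$ inverts $I-A_P$ on centered functions. The *potential* $w=w_{P,\nu}$ is the solution of
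$$
e^{w(x)}=\int\frac{\varphi(y-x)}{\varphi\star(e^{-w}P)(y)}\,d\nu(y),\qquad \int w\,dP=0.\tag{1}
$$
Lemma 1 in Section 6 shows that these objects are well defined.

When the distributions under discussion are supported in a closed ball $K$, we use the Hilbert space $\mathcal H$ with norm
$$
\|F\|_{\mathcal H}^2=\sum_{|\alpha|\le d}\int|\partial^\alpha F(y)|^2e^{-2\kappa|y|}\,dy,
$$
where $\kappa$ is sufficiently large in terms of $K$. We write $\|\cdot\|_*$ for the dual norm. The Sobolev inequality on unit balls gives $\|\delta_y\|_*\le Ce^{\kappa|y|}$. Hence, for a sample from $\nu$ and for $P,P'$ supported in $K$,
$$
\mathbb E\|\nu_n-\nu\|_*^2\le\frac Cn\int e^{2\kappa|y|}\,d\nu,\qquad \|p-p'\|_*\le C\,H(p,p').\tag{2}
$$
The first bound follows from independence and the second from the Cauchy–Schwarz inequality.

## 3. Location models

**Definition 2.** A nonempty class $\mathcal P$ of probability measures on $\mathbb R^d$ is a *location model* if it is translation invariant, weakly closed, and *locally bounded*. The last condition means that each member has a weak neighborhood in $\mathcal P$ whose elements are all supported in one ball.

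Examples include:

- every closed translation-invariant class whose supports have bounded diameter;
- location–scale families with a compactly supported template and scale in $[0,\infty)$;
- mixtures of $k$ point masses whose weights are prescribed, or bounded below by a positive constant;
- the laws of $a+T(\theta,U)$, where $a\in\mathbb R^d$, the map $T$ is continuous, and the parameter $\theta$ and latent variable $U$ take values in compact sets.

Projections onto a location model exist, because $W(\cdot,\nu)$ is weakly lower semicontinuous and its sublevel sets have bounded second moments. Weak convergence of $P_n$ to $P$ is equivalent to convergence of $p_n$ to $p$ in $L^2$, and also in Hellinger distance. In particular, for $P_0\in\mathcal P$ and small $r>0$, the set
$$
\{P\in\mathcal P:\|p-p_0\|_2\le r\}\tag{3}
$$
is compact, and its members are supported in one ball $K$.

A location model need not be a manifold, so we describe its geometry through normal vectors.

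**Definition 3.** A *normal* at $P\in\mathcal P$ is a bounded measurable function $g$ such that $\int gp=0$ and, for some $C\ge0$,
$$
\int gp'\le C\|p'-p\|_2^2\qquad\text{for all }P'\in\mathcal P.
$$
A *field* is a map $P\mapsto h_P$ from $\mathcal P$ to $C(\mathbb R^d)$ that is continuous from weak to locally uniform convergence. It is *tangent* if $\langle\varphi\star g,h_P\rangle_P=0$ for every $P\in\mathcal P$ and every normal $g$ at $P$.

Given a normal $g$ at $P$, we always write
$$
u=\varphi\star g,\qquad \nu^t=(1+tg)p.
$$
Note that $\int u\,dP=0$. Lemma 2 shows that a field is tangent exactly when each $P$ can be reweighted in the direction $h_P$ without leaving $\mathcal P$.

## 4. Maximum likelihood requires free weights

**Theorem 1.** *For a location model $\mathcal P$ on $\mathbb R^d$, the following are equivalent.*

*(a) The class $\mathcal P$ is closed under domination.*

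*(b) For every sample, the projections of $\nu_n$ are exactly the MLEs.*

*(c) For infinitely many $n$ and Lebesgue-almost every sample of size $n$, some projection of $\nu_n$ is an MLE.*

None of the three requirements in Definition 2 can be dropped. Each of the following classes on the line violates only one of them, and satisfies (b) but not (a).

- *Translation invariance.* Take $\{(1-\alpha)\delta_0+\alpha\delta_1:\frac13\le\alpha\le\frac23\}$. Both losses are convex in $\alpha$ and have the same minimizers on $[0,1]$, hence on every closed subinterval.
- *Closedness.* Take all laws whose support has diameter at most one, except the translates of the uniform law on $[0,1]$. The full class always has a finitely supported MLE by Carathéodory's theorem, so the deletion changes neither minimum.
- *Local boundedness.* Take $\{\mathcal N(a,1):a\in\mathbb R\}$. Both methods estimate $a$ by the sample mean.

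The last example points to the mechanism of the proof. A Gaussian density has no complex zeros, whereas $p$ has some whenever $P$ is compactly supported and is not a point mass. We use such a zero to perturb the data in a way that the likelihood barely detects but the transport loss does.

*Proof.* The implication (a)⇒(b) is the theorem of [RW18], and (b)⇒(c) holds because projections exist. Assume (c). We will show that $uP=0$ for every normal $g$ at every $P\in\mathcal P$.

**Step 1: $P$ is a projection of $\nu^t$ for small $t\ge0$.** Draw samples from $\nu^t$, and let $P_n$ be both a projection and an MLE, along the sample sizes in (c). By Lemma 4, $P_n\to P$ in probability. Fix $P'\in\mathcal P$, and enlarge $K$ to contain its support. By (2) and Lemma 1(ii), the inequality $W(P_n,\nu_n)\le W(P',\nu_n)$ passes to the limit. This gives $W(P,\nu^t)\le W(P',\nu^t)$.

**Step 2: first-order consequences.** In this step we use only the following weak form of Step 1. For every normal $g$ at every $P$, there are positive numbers $t_n\to0$, probability measures $\mu_n$, and projections $P_n$ of $\mu_n$ such that
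$$
P_n\to P,\qquad \|\mu_n-p_n-t_n\,gp\|_*=o(t_n).\tag{4}
$$
Write $P^a\propto e^{a\cdot x}P$ for the exponential tilt of $P$. We claim:

- **(T1)** Linear functions are tangent fields, and $P^a\in\mathcal P$ for all $P\in\mathcal P$ and $a\in\mathbb R^d$.
- **(T2)** If $h$ is tangent, so is $P\mapsto h_{P^a}$.
- **(T3)** If $h$ is tangent, so is $P\mapsto A_Ph_P$.

By Lemma 3, $\mu_n$ and $p_n$ have the same mean, so (4) gives $\int y\,gp=0$. Translation invariance gives $\int g\,p(\cdot-a)\le C|a|^2$ for all $a$, so $\int g\nabla p=0$. Since $\varphi\star(xP)=yp+\nabla p$, we obtain $\int xu\,dP=0$. Together with Lemma 2, this proves (T1).

For (T2), take the curve through $P^a$ in the direction $h_{P^a}$ given by Lemma 2, and tilt it by $-a$. The result is a curve in $\mathcal P$ through $P$ in the same direction, so Lemma 2 applies again.

For (T3), Lemma 1(iii) and (4) give $w_{P_n,\mu_n}/t_n\to B_Pu$ uniformly on $K$. Lemma 3 gives $\langle w_{P_n,\mu_n},h_{P_n}\rangle_{P_n}=0$. Therefore
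$$
\langle u,B_Ph_P\rangle_P=\langle B_Pu,h_P\rangle_P=0.
$$
Thus $Bh$ is tangent, and by induction so is every $B^jh$. On the centered functions in $L^2(P)$, the operator $B_P$ is self-adjoint with spectrum in a compact subset of $[1,\infty)$. Hence $A_P=I-B_P^{-1}$ is a norm limit of polynomials in $B_P$, and (T3) follows.

**Step 3: a second-order identity.** For $\nu=\nu^t$, equation (1) becomes
$$
e^{w^t}=\varphi\star\frac{1+tg}{\Pi_Pe^{-w^t}}.
$$
The operator $I-A_P$ is invertible on $C(K)$ modulo constants, so the implicit function theorem gives $w^t=tw+t^2w_2+O(t^3)$. Comparing coefficients, we find $w=B_Pu$ and
$$
(I-A_P)w_2=\varphi\star\big[g\,\Pi_Pw+(\Pi_Pw)^2\big]-\tfrac12(I+A_P)(w^2).
$$

Fix $\xi\in\mathbb R^d$ and let $\ell(x)=\xi\cdot x$. By (T1) and (T3), the field $(I-A_P)\ell$ is tangent. By Step 1 and Lemma 3, it is orthogonal to $w^t$ for all small $t\ge0$, hence to $w_2$. Pairing the last display with $\ell$ therefore gives
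$$
\int gG=\tfrac12\big\langle w^2,(I+A_P)\ell\big\rangle_P-\int(\Pi_Pw)^2\,(\Pi_P\ell)\,p,\tag{5}
$$
where
$$
G=(\Pi_Pw)(\Pi_P\ell)\,p=\big(\varphi\star(wP)\big)\Big(\xi\cdot y+\frac{\partial_\xi p}{p}\Big).
$$
The right side of (5) depends on $g$ only through $u$, and it is continuous in $(P,u)$. The function $G$ extends meromorphically to $\mathbb C^d$.

**Step 4: taking residues.** We claim that every normal at every $P\in\mathcal P$ satisfies
$$
\int\varphi(z-x)\,B_Pu(x)\,dP(x)=0\qquad\text{whenever } z\in\mathbb C^d\text{ and }p(z)=0.\tag{6}
$$
Let $g_0$ be a normal at $P_0$ with constant $C_0$, and let $z=y_0+i\xi$ be a zero of $p_0$. Define $u_0,w_0,G_0$ as above, using this $\xi$.

The entire function $\zeta\mapsto p_0(y_0+\zeta\xi)$ is positive on $\mathbb R$, so its zero at $i$ is isolated. Choose a small circle $\Gamma$ around $i$ and set
$$
R(F)=\frac1{2\pi i}\oint_\Gamma F(y_0+\zeta\xi)\,d\zeta.
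$$
Then $R$ vanishes on entire functions, while $R(G_0)$ is the integral in (6) times the multiplicity of the zero. We must show that $R(G_0)=0$.

Join $\Gamma$ to $0$ by a path that avoids the zeros. Let $\Omega\subset\mathbb C^d$ be a bounded connected open neighborhood of the image of the circle and path under $\zeta\mapsto y_0+\zeta\xi$, small enough that $p_0$ has no zero on $\overline\Omega$. Let $U$ be a real ball around $y_0$ with $\overline U\subset\Omega$.

Consider the Hilbert space of square-integrable holomorphic functions on $\Omega$. The functional $R$ is continuous on it. The functionals $F\mapsto\int_U\psi F$, with $\psi$ bounded, are dense in its dual, since a holomorphic function that vanishes on $U$ vanishes on $\Omega$. Approximate $\overline{R(G_0)}\,R$ by these functionals and take real parts. For each $\varepsilon>0$ we obtain a bounded real function $\psi_\varepsilon$, supported in $U$, such that
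$$
\Big|\int\psi_\varepsilon F-\operatorname{Re}\big(\overline{R(G_0)}R(F)\big)\Big|\le\varepsilon\sup_\Omega|F|\tag{7}
$$
for every bounded holomorphic $F$ on $\Omega$ that is real on $U$. The functions $F=\varphi(\cdot-x)$, $x\in\mathbb R^d$, are entire and uniformly bounded on $\Omega$. Hence
$$
\|\varphi\star\psi_\varepsilon\|_\infty\le C\varepsilon.\tag{8}
$$

We now build a normal that contains $\psi_\varepsilon$. For $P\in\mathcal P$, let
$$
J(P)=\int(g_0+\psi_\varepsilon)p-(C_0+1)\|p-p_0\|_2^2.
$$
By (8), $J(P_0)\ge-C\varepsilon$ and $J(P)\le C\varepsilon-\|p-p_0\|_2^2$. Since (3) is compact, $J$ has a maximizer $P_\varepsilon$ for small $\varepsilon$, and $P_\varepsilon\to P_0$ as $\varepsilon\to0$. Expanding the inequality $J(P')\le J(P_\varepsilon)$ shows that
$$
g_\varepsilon=g_0+\psi_\varepsilon-2(C_0+1)(p_\varepsilon-p_0)-c_\varepsilon
$$
is a normal at $P_\varepsilon$, where the constant $c_\varepsilon$ is chosen so that $\int g_\varepsilon p_\varepsilon=0$. By (8), $c_\varepsilon\to0$. Consequently $g_\varepsilon-\psi_\varepsilon\to g_0$ and $u_\varepsilon\to u_0$ uniformly.

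Apply (5) to $(P_\varepsilon,g_\varepsilon)$ and to $(P_0,g_0)$. The right sides converge, so $\int g_\varepsilon G_\varepsilon\to\int g_0G_0$. Since $|G_\varepsilon|\le Cp_\varepsilon$ on $\mathbb R^d$, dominated convergence also gives $\int(g_\varepsilon-\psi_\varepsilon)G_\varepsilon\to\int g_0G_0$. Therefore
$$
\int\psi_\varepsilon G_\varepsilon\to0.
$$
On the other hand, $G_\varepsilon$ is holomorphic on $\Omega$ for small $\varepsilon$ and converges to $G_0$ uniformly there. By (7), the same integral tends to $|R(G_0)|^2$. This proves (6).

**Step 5: conclusion.** Given $y,\xi\in\mathbb R^d$ and a continuous compactly supported function $\chi$ on $\mathbb C$, define
$$
h_P(x)=\sum_{\zeta:\ p(y+\zeta\xi)=0}\chi(\zeta)\,\varphi(y+\zeta\xi-x),
$$
counting zeros with multiplicity. By Hurwitz's theorem, the real and imaginary parts of $h$ are fields. Moreover $\int h_P\,dP=0$. By (6), $Bh$ is tangent. By (T3), so is $h=(I-A)Bh$, and by (T2), so is $P\mapsto h_{P^a}$.

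Fix a normal at $P$, and suppose that $p(z)=0$. Since $p^a(y)\propto e^{a\cdot y}p(y+a)$, the point $z-a$ is a zero of $p^a$. Take $y=\operatorname{Re}z-a$ and $\xi=\operatorname{Im}z$, and let $\chi$ isolate the zero $\zeta=i$. We obtain
$$
\int\varphi(z-a-x)\,u(x)\,dP(x)=0\qquad\text{for every }a\in\mathbb R^d.
$$
The entire function $\varphi\star(uP)$ thus vanishes on $z+\mathbb R^d$, hence everywhere. So $uP=0$.

It remains to treat the case where $p$ has no zero. For any $\xi\in\mathbb R^d$, the function
$$
\zeta\mapsto\int e^{\zeta\,\xi\cdot x-|x|^2/2}\,dP(x)\tag{9}
$$
is entire of exponential type and has the same zeros as $\zeta\mapsto p(\zeta\xi)$. If it has none, its logarithm is affine by Hadamard's theorem, and so $\xi\cdot x$ is constant on the support of $P$. Thus $P$ is a point mass, and $uP=0$ because $\int u\,dP=0$.

We have shown that $uP=0$ in all cases, so every fixed $f\in C(\mathbb R^d)$ is a tangent field. By Lemma 2, $\mathcal P$ contains the normalization of $e^fP$ for every such $f$ and every $P\in\mathcal P$. These measures are weakly dense among those dominated by $P$. Since $\mathcal P$ is closed, (a) follows. ∎

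## 5. Extensions

### 5.1 Asymptotic efficiency

Theorem 1 leaves open the possibility that the two estimators differ by a statistically negligible amount. We say that the projection is *efficient* on $\mathcal P$ if projections $\tilde P_n$ of $\nu_n$ can be chosen so that
$$
n\Big(L(\tilde P_n,\nu_n)-\inf_{P'\in\mathcal P}L(P',\nu_n)\Big)\to0
$$
in probability under sampling from $p$, for every $P\in\mathcal P$. At a regular point of a parametric model, this says that the projection and the MLE differ by $o_{\mathbb P}(n^{-1/2})$.

We call $\mathcal P$ *finite-dimensional* if each $P\in\mathcal P$ admits constants $C,N$ with the following property. For $0<\varepsilon\le\delta\le1/C$, the set
$$
\{\sqrt{p'}:P'\in\mathcal P,\ H(p,p')\le\delta\}
$$
can be covered by $(C\delta/\varepsilon)^N$ brackets of $L^2$-size $\varepsilon$. This is the usual local entropy condition for regular parametric families. It also holds for mixtures of at most $k$ point masses in a bounded set, including at singular points [GvH14, Theorem 3.3 and Example 3.4].

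**Theorem 2.** *Let $\mathcal P$ be a finite-dimensional location model on which the projection is efficient. Then every member of $\mathcal P$ is finitely supported. If $d=1$, then $\mathcal P$ is closed under domination, so the projections and the MLEs coincide for every sample.*

In particular, once a location model contains one distribution with infinite support, no finite-dimensional location model containing it makes the projection efficient. This supports the suggestion in [RW18] to use relaxed transport, which always returns the MLE.

*Proof.* Fix a normal $g$ at $P$. Let $\mathcal E_n$ be the event that $L(\tilde P_n,\nu_n)>L(P,\nu_n)+1/n$. Its probability $\pi_n$ under sampling from $p$ tends to zero. By the Cauchy–Schwarz inequality, its probability under sampling from $\nu^t$ is at most
$$
\Big(1+t^2\int g^2p\Big)^{n/2}\pi_n^{1/2}.
$$
Choose $t_n\to0$ with $\sqrt n\,t_n\to\infty$ so slowly that this bound tends to zero. Under sampling from $\nu^{t_n}$, Lemma 4 and (2) give
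$$
H(\tilde p_n,p)+\|\nu_n-\nu^{t_n}\|_*=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(t_n).
$$
Selecting a suitable realization for each $n$ yields (4). Hence (T1)–(T3) hold.

Let $m_P=\Pi_Px$ be the posterior mean, and put $M_P=\varphi\star m_P$. Since $m_{P^a}=m_P(\cdot+a)$, we have
$$
A_{P^a}x=M_P(\cdot+a).\tag{10}
$$
By (T1)–(T3), each coordinate of (10) is a tangent field, for every $a\in\mathbb R^d$.

**The case $d=1$.** For every normal at $P$, differentiating the tangency relation gives $\int M_P'(x+a)u(x)\,dP(x)=0$ for all $a$. If $P$ is not a point mass, then $M_P'$ is positive and integrable, so its Fourier transform is nonzero near the origin. The Fourier transform of $uP$ therefore vanishes near the origin. It is entire, so $uP=0$. This also holds when $P$ is a point mass. Closure under domination follows as at the end of Step 5.

**Finite support in any dimension.** Let $S$ be the support of $P\in\mathcal P$. Let $E\subset C(S)$ be the span of the constants and the coordinates of (10), over all $a$.

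We first show that $\dim E<\infty$. By Lemma 2, each centered $f\in E$ gives a curve in $\mathcal P$ with
$$
\sqrt{p_s}=\sqrt p+\tfrac s2\sqrt p\;\Pi_Pf+o(s)\quad\text{in }L^2.
$$
The map $\Pi_P$ is injective on $C(S)$. If $\dim E>j$, then for each $\eta\in(0,1)$ and all small $s>0$, the Hellinger ball of radius $2s$ around $p$ contains at least $\eta^{-j}$ points of the model at mutual distances greater than $\eta s/2$. Thus $\eta^{-j}\le(4C/\eta)^N$ for all $\eta$, and $j\le N$.

If a finitely supported signed measure on $S$ annihilates $E$, it annihilates every translate of $m_P$, because Gaussian convolution is injective on bounded continuous functions. As $E$ is finite-dimensional, it therefore contains the restrictions to $S$ of all translates of the coordinates of $m_P$, and of their derivatives.

Suppose that $S$ is infinite. Choose $x_n\to x_0$ in $S$, with $x_n\ne x_0$, such that $(x_n-x_0)/|x_n-x_0|$ converges to a unit vector $\xi$. Elements of $E$ are restrictions of smooth functions, so
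$$
f\mapsto\lim_n\frac{f(x_n)-f(x_0)}{|x_n-x_0|}
$$
is a linear functional on $E$. It is bounded by $C\sup_S|f|$. Applying it to the translates of $\partial_\xi^j(\xi\cdot m_P)$ gives
$$
\|\partial_\xi^{j+1}(\xi\cdot m_P)\|_\infty\le C\,\|\partial_\xi^{j}(\xi\cdot m_P)\|_\infty\qquad\text{for all }j\ge0.
$$
Hence $\zeta\mapsto\xi\cdot m_P(\zeta\xi)$ extends to an entire function. It is the logarithmic derivative of (9), which consequently has no zero. As before, $\xi\cdot x$ is constant on $S$. Then $\xi\cdot(x_n-x_0)=0$ for all $n$, which contradicts the choice of $\xi$. ∎

### 5.2 Product models

The second conclusion of Theorem 2 does not extend to the plane.

**Proposition 1.** *Let $\mathcal P$ consist of the products $P_1\otimes P_2$, where $P_j=(1-\alpha_j)\delta_{a_j}+\alpha_j\delta_{a_j+1}$, $a_j\in\mathbb R$ and $\alpha_j\in[0,1]$. This finite-dimensional location model is not closed under domination, but the projection is efficient on it.*

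*Proof.* Only efficiency requires proof. Let $P^*$ be the truth, $\tilde P$ a projection, and $\hat P$ an MLE, which is a product of marginal MLEs. By Lemma 1(iii) and (2),
$$
L(\tilde P,\nu_n)\le W(\tilde P,\nu_n)\le W(P^*,\nu_n)=L(P^*,\nu_n)+O_{\mathbb P}(1/n).
$$
Lemma 4 with $g=0$ now gives $H(p,p^*)=O_{\mathbb P}(n^{-1/2})$ for $P\in\{\hat P,\tilde P\}$. For both choices, Lemma 1(iii) yields
$$
W(P,\nu_n)-L(P,\nu_n)=\tfrac12\langle v,B_Pv\rangle_P+o_{\mathbb P}(1/n).
$$
Put $r_j=\varphi(y_j-x_j)/p_j(y_j)-1$, with $\varphi$ univariate. Then
$$
v=v_1+v_2+v_{12},\qquad v_j=\int r_j\,d\nu_n,\qquad v_{12}=\int r_1r_2\,d\nu_n.
$$
Each $r_j$ is centered under $P_j$, and $A_P=A_{P_1}\otimes A_{P_2}$. The quadratic form therefore splits into three nonnegative terms. At $\hat P$ the first two vanish, because optimality of the weights gives $v_j=0$ on the support.

For the third term, write
$$
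v_{12}=\int r_1r_2\,d(\nu_n-p^*)+\prod_{j=1}^2\int r_j\,(p_j^*-p_j).
$$
The product is $O_{\mathbb P}(1/n)$. The map $(P,x)\mapsto r_1r_2$ is continuous into $\mathcal H$. By (2), it follows that $v_{12}=v_{12}^*+o_{\mathbb P}(n^{-1/2})$ uniformly on $K$, where $v_{12}^*$ is computed at $P^*$, and that $\sqrt n\,v^*_{12}$ is tight in $C(K)$. By Lemma 1(i), the third term is the same at $\hat P$ and $\tilde P$ up to $o_{\mathbb P}(1/n)$. The inequality $W(\tilde P,\nu_n)\le W(\hat P,\nu_n)$ then gives $L(\tilde P,\nu_n)\le L(\hat P,\nu_n)+o_{\mathbb P}(1/n)$. ∎

Thus first-order information alone could not prove Theorem 1 when $d\ge2$. We do not determine here whether products account for all such exceptions.

## 6. Additional lemmas

The first lemma is a uniform version of familiar facts. The contraction property goes back to [FL89], and the linearization of potentials appears in [CL20, GKRS22, GLN22].

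**Lemma 1.** *Let $P,P'$ range over probability measures on a closed ball $K$, and let $\nu$ range over a $\|\cdot\|_*$-bounded set of probability measures.*

*(i) The maps $(P,f)\mapsto A_Pf$ and $(P,f)\mapsto B_Pf$ are continuous into $C(K)$. On centered functions in $L^2(P)$, the operator $A_P$ is self-adjoint with spectrum in $[0,1-c]$, for some $c>0$.*

*(ii) Equation (1) has a unique solution in $C(K)$. Both $w_{P,\nu}$ and $W(P,\nu)$ are continuous in $(P,\nu)$, and*
$$
W(P',\nu)\ge W(P,\nu)-\int w_{P,\nu}\,d(P'-P).
$$

*(iii) Let $\varepsilon=\|\nu-p\|_*$ and $v(x)=\int\frac{\varphi(y-x)}{p(y)}\,d(\nu-p)(y)$. Uniformly as $\varepsilon\to0$,*
$$
w_{P,\nu}=B_Pv+O(\varepsilon^2),\qquad W(P,\nu)-L(P,\nu)=\tfrac12\langle v,B_Pv\rangle_P+O(\varepsilon^3).
$$

*Proof.* For a probability measure $Q$ on $K$, put $\rho_Q(x,y)=\varphi(y-x)/q(y)$. For $x\in K$ we have $|\log\rho_Q|\le C(1+|y|)$. The gradient $\nabla_y\log\rho_Q=x-m_Q(y)$ is bounded, and so are its derivatives, which up to sign are cumulants of laws on $K$. Hence, for large $\kappa$, the functions $\rho_Q(x,\cdot)$, $\rho_Q(x,\cdot)\rho_Q(x',\cdot)$ and $\log q$ are bounded in $\mathcal H$. By dominated convergence, they depend continuously on $(Q,x,x')$.

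Define
$$
k_{Q,\nu}(x,x')=\frac{\int\rho_Q(x,y)\rho_Q(x',y)\,d\nu(y)}{\int\rho_Q(x,y)\,d\nu(y)}.
$$
Both integrals are bounded above. They are bounded below by Jensen's inequality, since $\int|y|^2d\nu\le C\|\nu\|_*$. Thus $k_{Q,\nu}(x,x')Q(dx')$ is a Markov kernel with $k_{Q,\nu}\ge c>0$, and it contracts oscillation on $K$ by the factor $1-c$.

The operator $A_P$ has kernel $k_{P,p}$, and $\langle f,A_Pf'\rangle_P=\int(\Pi_Pf)(\Pi_Pf')p$. This proves (i).

Let $\Phi(w)$ be the logarithm of the right side of the first equation in (1). Its derivative at $w$ is the Markov operator with kernel $k_{Q,\nu}$, where $Q\propto e^{-w}P$. So $\Phi$ is a uniform contraction on $C(K)$ modulo constants. It has a unique fixed point there, which depends continuously on $(P,\nu)$. The identity $\int e^{\Phi(w)-w}dP=1$ shows that this fixed point solves (1).

Put $q_w=\varphi\star(e^{-w}P)$. By (1),
$$
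\gamma'=\frac{e^{-w(x)}\varphi(y-x)}{q_w(y)}\,P'\otimes\nu
$$
is a probability measure. At a coupling $\gamma$ of $P'$ and $\nu$, the transport objective equals
$$
D(\gamma\|\gamma')-\int w\,dP'-\int\log q_w\,d\nu.
$$
When $P'=P$, the measure $\gamma'$ is itself such a coupling. Thus $W(P,\nu)=-\int\log q_w\,d\nu$, and (ii) follows.

Finally, $\Phi(0)=\log(1+v)$ and $v=O(\varepsilon)$, so contraction gives $w=O(\varepsilon)$. Along the segment from $0$ to $w$, we have $dQ/dP=1+O(\varepsilon)$ and $k_{Q,\nu}=k_{P,p}+O(\varepsilon)$. Hence $w=v+A_Pw+O(\varepsilon^2)$, which gives the first expansion. The second follows from
$$
W-L=-\int\log\Pi_Pe^{-w}\,d\nu=\langle w,v\rangle_P-\tfrac12\langle w,(I-A_P)w\rangle_P+O(\varepsilon^3).\qquad∎
$$

In the remaining lemmas, $\mathcal P$ is a location model. The next one is an invariance principle in the spirit of [Bon69], proved by the proximal aiming method of [CLSW98, Chapter 4].

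**Lemma 2.** *Put $\bar h_P=h_P-\int h_P\,dP$. A field $h$ is tangent if and only if, for every $P\in\mathcal P$, there are measures $P_s\in\mathcal P$, defined for $s$ near zero, with*
$$
dP_s/dP=1+s\bar h_P+o(s)
$$
*uniformly on the support of $P$. If a tangent field is a fixed function $f$, then $\mathcal P$ contains the normalization of $e^{sf}P$ for all $s\in\mathbb R$ and $P\in\mathcal P$.*

*Proof.* Given such a curve and a normal $g$ at $P$, we have $s\langle u,h_P\rangle_P+o(s)=\int gp_s\le O(s^2)$. Using both signs of $s$ proves tangency.

Conversely, let $h$ be tangent and fix $P_0\in\mathcal P$. On the compact set (3), the map $b(P)=\varphi\star(\bar h_PP)$ is continuous into $L^2$, with norm at most some $\beta>0$. For a step size $\tau$, define
$$
z_0=p_0,\qquad z_{j+1}=z_j+\tau\,b(P^{(j)}),
$$
where $P^{(j)}$ minimizes $\|z_j-p\|_2$ over (3).

As long as $j\tau\le s_0:=r/(4\beta)$, we have $\|z_j-p_0\|_2\le r/4$, so $P^{(j)}$ is a nearest point in all of $\mathcal P$. The bounded function $z_j-p^{(j)}$, after centering, is then a normal at $P^{(j)}$. By tangency, $z_j-p^{(j)}$ is orthogonal to $b(P^{(j)})$ in $L^2$. Therefore
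$$
\|z_{j+1}-p^{(j+1)}\|_2^2\le\|z_{j+1}-p^{(j)}\|_2^2\le\|z_j-p^{(j)}\|_2^2+\tau^2\beta^2,
$$
and $\|z_j-p^{(j)}\|_2^2\le\beta^2s_0\tau$.

The piecewise linear interpolants are $\beta$-Lipschitz and approach a compact set as $\tau\to0$. By the Arzelà–Ascoli theorem, a subsequence converges to a curve $p_s$ with $P_s\in\mathcal P$ and $p_s=p_0+\int_0^sb(P_t)\,dt$. Gaussian convolution is injective, so
$$
P_s=P_0+\int_0^s\bar h_{P_t}P_t\,dt.
$$
Regard this as a linear equation with given coefficient $\bar h_{P_t}$. By Grönwall's inequality in total variation, its only solution is $P_s=\exp(\int_0^s\bar h_{P_t}\,dt)P_0$. Applying the same argument to $-h$ gives negative times.

For a fixed function $f$, this solution is the normalization of $e^{sf}P_0$. The set of $s$ for which that measure belongs to $\mathcal P$ is therefore open. It is also closed, so it equals $\mathbb R$. ∎

**Lemma 3.** *If $P$ is a projection of $\nu$, then $P$ and $\nu$ have the same mean, and $\langle w_{P,\nu},h_P\rangle_P=0$ for every tangent field $h$.*

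*Proof.* Translating $P$ by $a$ adds $a\cdot(\int x\,dP-\int y\,d\nu)+|a|^2/2$ to $W$, which proves the first claim. Along the curve of Lemma 2, Lemma 1(ii) gives
$$
\int w_{P_s,\nu}\,d(P_s-P)\le W(P,\nu)-W(P_s,\nu)\le0.
$$
The left side equals $s\langle w_{P,\nu},h_P\rangle_P+o(s)$, and $s$ may have either sign. ∎

The last lemma adapts the standard rate argument for maximum likelihood [VW96, Section 3.4] to data perturbed along a normal.

**Lemma 4.** *For each normal $g$ at $P$ there is $t_0>0$ with the following property. Let $t_n\in[0,t_0]$, draw a sample of size $n$ from $\nu^{t_n}$, and fix $b\ge0$. Then*
$$
\sup\big\{H(p',p):P'\in\mathcal P,\ L(P',\nu_n)\le L(P,\nu_n)+b/n\big\}
$$
*tends to zero in probability. If $\mathcal P$ is finite-dimensional, it is $O_{\mathbb P}(n^{-1/2})$.*

*Proof.* Put $r=(p+p')/(2p)$ and $\lambda_{P'}=\log r$. We use the elementary bounds
$$
\log r\le r-1-(\sqrt r-1)^2,\qquad \int(\sqrt r-1)^2p\ge\tfrac1{16}H^2(p,p').
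$$
Since $g$ is a normal, $\int gp'\le C\|p'-p\|_2^2\le4C\|\varphi\|_\infty H^2(p,p')$. Choose $t_0$ small, with $t_0\|g\|_\infty\le\frac12$. For $0\le t\le t_0$ we then have
$$
\int\lambda_{P'}\,d\nu^t\le\frac t2\int gp'-\frac1{32}H^2(p,p')\le-\frac1{64}H^2(p,p').
$$
By concavity of the logarithm, every $P'$ in the supremum satisfies $\int\lambda_{P'}\,d\nu_n\ge-b/(2n)$. Hence
$$
\int\lambda_{P'}\,d(\nu_n-\nu^{t_n})\ge\frac1{64}H^2(p,p')-\frac b{2n}.\tag{11}
$$
The functions $\lambda_{P'}$ are locally equicontinuous and bounded in absolute value by $C(1+|y|^2)$. They therefore have finite $L^2(p)$ bracketing numbers. Since $\nu^{t_n}\le2p$, the left side of (11) tends to zero in probability uniformly in $P'$. This proves consistency.

For the rate, define the Bernstein size of $f$ by $\|f\|_B^2=2\int(e^{|f|}-1-|f|)\,d\nu^{t_n}$. For a class of functions of Bernstein size at most $\delta$, [VW96, Lemma 3.4.3] states that
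$$
\mathbb E\sup_f\Big|\int f\,d(\nu_n-\nu^{t_n})\Big|\le\frac{CJ}{\sqrt n}\Big(1+\frac J{\delta^2\sqrt n}\Big),\qquad J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon,
$$
where $N_{[\,]}$ is the bracketing number for $\|\cdot\|_B$.

If $f\ge-\log2$, then $\|f\|_B^2\le C\int(e^{f/2}-1)^2p$. Thus $\|\lambda_{P'}\|_B\le CH(p,p')$, and a nonnegative $L^2$ bracket of size $\varepsilon$ for $\sqrt{p'}$ gives a Bernstein bracket of size $C\varepsilon$ for $\lambda_{P'}$. In a finite-dimensional model it follows that $J\le C\delta$. So, for small $\delta$, the expected supremum of the left side of (11) over $H(p,p')\le\delta$ is at most $C(\delta/\sqrt n+1/n)$.

By Markov's inequality, for large $j$ the probability that (11) holds somewhere in the shell $2^{j-1}<\sqrt n\,H(p,p')\le2^j$ is at most $C2^{-j}$. Summing over the shells in a small fixed neighborhood of $p$, and using consistency outside it, proves the claim. ∎
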